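# Which Models Can Be Trimmed? Unbiased Tests as Trimming Functions in Limited Dependent Variable Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Gaussian regression, the squared residual is stochastically smallest at the true parameter, and trimming by it leaves the likelihood equations unbiased. We ask which other models have a trimming function with both properties for every design and every trimming proportion. In smooth models with a smooth compact convex parameter set, a possibly randomized one that separates parameters quadratically exists if and only if the model cannot hide parameter heterogeneity. In truncated, censored, or grouped one-parameter exponential families, a binary response is the only obstacle, and one trimming function is uniformly best. It extends least trimmed squares to Tobit, truncated, interval, and count regression. For i.i.d. data and a linear index, the estimator is consistent and has a positive breakdown point under every full-rank design, even with an unknown Gaussian, gamma, or negative binomial dispersion. It is asymptotically normal under bounded regressors and mild regularity conditions.

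## 1 Introduction

Trimming protects an estimator against contamination by letting it ignore the observations that fit worst. Least trimmed squares (LTS; Rousseeuw, 1984) measures fit by the squared residual. Skewed, censored, and discrete responses offer no obvious substitute. The general trimmed estimator (GTE) of Čížek (2008) therefore admits an arbitrary trimming function, and Section 4.1 of that paper gives two checks on it. One is a stochastic dominance condition, under which the trimming function can itself be minimized. The other requires that trimming keep the normal equations unbiased. The paper does not ask when a function passing both checks exists.

Let us first recall what is known. Bianco, García Ben, and Yohai (2005) construct high-breakdown estimators from deviances in log-gamma regression, which is a location model. Čížek (2012) treats truncated and censored regression by restoring the symmetry of the errors. For generalized linear models, Valdora and Yohai (2014, 2026) apply a bounded loss to transformed responses and remove the bias by a correction function. This function depends on the loss, and in the 2026 paper its uniqueness and monotonicity are assumed and checked numerically. Amiguet et al. (2017) note that the familiar scale-minimizing estimators are unavailable in models with a dispersion parameter, such as negative binomial regression. Robust estimators for arbitrary designs can also be built from tests between pairs of models (Baraud and Chen, 2020), but these are not trimmed estimators.

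This work answers the existence question when the normal equations are those of the likelihood. The two checks force the trimming function to be a family of unbiased tests, and this leads to an exact criterion for existence. In limited dependent variable models, it also singles out a best trimming function. The resulting estimator needs no correction function. Its consistency requires neither moments of the regressors nor a compact parameter space, and an unknown dispersion can be estimated by the principle behind S-estimators (Rousseeuw and Yohai, 1984).

Several ingredients are classical. The best trimming function is one minus the p-value of a uniformly most powerful unbiased test (Karlin, 1957; Lehmann and Romano, 2005, Sections 4.2 and 5.5; see also Bar-Lev and Hoessly, 2026). Lemmas A.1 and A.2 adapt that theory to our setting. Atoms are treated as in Dunn and Smyth (1996) and Geyer and Meeden (2005). To our knowledge, the necessity of such tests for trimming, the existence criterion, and the estimation theory are new.

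Section 2 introduces the trimming functions, assumptions, and estimator. Section 3 states the main results, and Section 4 gives examples. The proofs are in the Appendix.

## 2 Valid trimming

We first formalize the question (Section 2.1). The assumptions and the estimator follow in Sections 2.2 and 2.3.

### 2.1 Valid trimming functions

Let $P_\theta$, with $\theta$ in a convex set $\Theta\subset\mathbb R^d$, have densities $f_\theta$ with respect to a $\sigma$-finite measure. Integrals without a differential refer to this measure. We assume that $\theta\mapsto f_\theta\in L^1$ is twice continuously differentiable on a neighborhood of $\Theta$, and dots denote derivatives in $\theta$.

Given $x$, the response $y$ has law $P_{m(x,\beta^0)}$. A trimming function is a measurable real function $r_\theta=r(y,u;\theta)$, evaluated at $\theta=m(x,\beta)$. Here $u$ is an independent uniform variable on $(0,1)$, which permits randomization.

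We call $r$ **valid** if $r_\theta$ is continuously distributed under $P_\theta$ and, for all $\theta,\eta,t$,

$$P_\theta(r_\eta\le t)\le P_\theta(r_\theta\le t),\tag{1}$$

$$\int P(r_\theta\le t\mid y)\,\dot f_\theta=0.\tag{2}$$

These are the two checks of Čížek (2008), imposed conditionally on $x$ so that they hold for every design.

**Lemma 2.1** *If $r$ is valid, the law of $r_\theta$ under $P_\theta$ does not depend on $\theta$. Hence, after a nondecreasing transformation of $r$,*

$$P_\eta(r_\theta\le t)\le P_\theta(r_\theta\le t)=t\qquad\text{for all }\theta,\eta\text{ and }t\in(0,1).\tag{3}$$

*Conversely, (3) implies validity if $\Theta$ is open.*

*Proof:* See Appendix A. □

Thus $\{r_\theta\le t\}$ is the acceptance region of an unbiased test of $\theta$. From now on, valid functions are normalized as in (3), with values in $[0,1]$.

Fix the retained proportion $\lambda\in(0,1)$. Fix also a strictly increasing $C^1$ function $\psi$ on $[0,1)$ with $\psi(0)=0$ and $\psi(1-)=\infty$. If $G_\beta$ is the distribution function of $r_{m(x,\beta)}$, the GTE with loss $\psi(r)$ has the population objective function

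$$S(\beta)=\int_0^\lambda\psi\{G_\beta^{-1}(t)\}\,dt=\int_0^1\{\lambda-G_\beta(t)\}_+\,d\psi(t).\tag{4}$$

For a valid $r$, we have $S(\beta)\ge S(\beta^0)=S^0$, where $S^0=\int_0^\lambda\psi(t)\,dt$ is a known constant.

### 2.2 Assumptions

The assumptions for estimation concern the latent model (L), the data (D), the dispersion (S), and the regularity needed for asymptotic normality (R).

**Assumptions L**

**L1** For $\theta\in\mathbb R$, a real variable $y^*$ has density proportional to $\exp\{g(\theta)y^*\}$ with respect to a measure $\nu$. The natural parameter space is open, and $g$ is a $C^2$ bijection of $\mathbb R$ onto it with $g'>0$. We observe $y=\tau(y^*)$ for a known nondecreasing $\tau$.

**L2** The law of $y$ is not carried by two points.

Censoring and grouping are described by $\tau$, whereas truncation only changes $\nu$.

**Assumption D** The pairs $(x_i,y_i)$ are i.i.d., $m(x,\beta)=x^\top\beta$ with $\beta\in\mathbb R^p$, and $P(x^\top\omega=0)<1$ for every $\omega\ne0$.

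**Assumptions S** (needed only if a dispersion $\sigma>0$, with true value $\sigma^0$, is unknown)

**S1** The laws $P_{\theta,\sigma}$ are mutually absolutely continuous and satisfy L for each $\sigma$. The map $(\theta,\sigma)\mapsto f_{\theta,\sigma}\in L^1$ is $C^2$, and $\sup_\theta\|\partial_\sigma f_{\theta,\sigma}\|_1$ is locally bounded in $\sigma$.

**S2** For $\sigma'>\sigma$, we have $P_{\theta,\sigma'}=\int P_{\eta,\sigma}\,\Pi(d\eta)$ for a nonatomic probability measure $\Pi=\Pi_{\theta,\sigma,\sigma'}$, and

$$\liminf_{\sigma'\downarrow\sigma}\frac1{\sigma'-\sigma}\int_{|\eta-\theta|\le1}(\eta-\theta)^2\,\Pi(d\eta)>0.$$

Assumption S2 says that extra dispersion amounts to a random index. Section 4.2 verifies S for the standard models.

**Assumptions R**

**R1** The regressors are bounded, and the score $\dot f/f$ at the true parameter is almost surely nonzero.

**R2** Either $y$ is integer-valued, or $y$ is $y^*$, possibly censored from below and from above at fixed points. In the second case, $y^*$ has a Lebesgue density on a fixed open interval that is positive and $C^2$ in $(y^*,\theta,\sigma)$.

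In Poisson regression, for example, the second part of R1 says that $E(y\mid x)$ is almost surely not an integer.

### 2.3 Balanced trimmed estimator

Under L, the score $q_\theta(y)=g'(\theta)\{E_\theta(y^*\mid y)-E_\theta y^*\}$ is strictly increasing in $y$. Let $\bar q$ be its quantile function under $P_\theta$, let $F_\theta$ be the distribution function of $y$, and put

$$v=F_\theta(y-)+uP_\theta\{y\},\qquad K(v)=-\int_0^v\bar q(s)\,ds.$$

Under $P_\theta$, the variable $v$ is uniform and $q_\theta(y)=\bar q(v)$ almost surely. The function $K$ is concave, positive on $(0,1)$, and zero at both ends.

For $t\in(0,1)$, let $I_t\subset(0,1)$ be the interval of the form $\{K\ge c\}$ that has length $t$. If $K$ has a flat top longer than $t$, which corresponds to an atom with zero score, take the concentric subinterval of length $t$. The intervals are nested, and $\bar q$ integrates to zero over each of them. The **balanced trimming function** and its retention probabilities are

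$$r^*_\theta=\inf\{t:v\in I_t\}\wedge1,\qquad w_t(y;\theta)=P(r^*_\theta\le t\mid y).$$

The two trimmed tails thus carry equal amounts of absolute score. Concavity of $K$ gives

$$1-r^*_\theta\le K(v)/\max K.\tag{5}$$

The sample objective function integrates $u$ out, so it involves no randomization:

$$\hat G_\beta(t)=\frac1n\sum_{i=1}^nw_t(y_i;x_i^\top\beta),\qquad S_n(\beta)=\int_0^1\{\lambda-\hat G_\beta(t)\}_+\,d\psi(t).$$

The **balanced trimmed estimator** (BTE) is any $\hat\beta_n$ that minimizes $S_n$ over $\mathbb R^p$ to within $n^{-2}$. If the dispersion is unknown, all these objects also depend on $\sigma$. The BTE is then any feasible pair $(\hat\beta_n,\hat\sigma_n)$ that solves, to within $n^{-2}$, the problem

$$\text{minimize }\sigma\quad\text{subject to}\quad S_n(\beta,\sigma)\le S^0.\tag{6}$$

In the Gaussian linear model, take $\psi$ to be the $\chi_1^2$ quantile function and $\lambda n$ an integer. Both problems then define LTS.

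## 3 Existence and asymptotic properties

Let us start with the existence question for general models. We say that a model **hides heterogeneity** at $\theta$ if

$$\tfrac12\operatorname{tr}(A\ddot f_\theta)+\int\{f_\eta-f_\theta-(\eta-\theta)^\top\dot f_\theta\}\,\Pi(d\eta)=\xi^\top\dot f_\theta\quad\text{in }L^1\tag{7}$$

for some vector $\xi$, positive semidefinite matrix $A$, and measure $\Pi$ on $\Theta\setminus\{\theta\}$ such that

$$0<\operatorname{tr}A+\int\|\eta-\theta\|^2\,\Pi(d\eta)<\infty.$$

The left side of (7) is the first-order effect of making the parameter random. The matrix $A$ describes small perturbations, as in Chesher (1984), and $\Pi$ describes jumps. Equation (7) says that this effect cannot be told from a shift of the parameter.

**Theorem 3.1** *Let $\Theta$ be compact and convex, with nonempty interior and $C^1$ boundary. Let the components of $\dot f_\theta$ be linearly independent for every $\theta\in\Theta$. The following are equivalent.*

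1. *Some valid $r$ and $c>0$ satisfy $E_\theta r_\eta\ge\frac12+c\|\eta-\theta\|^2$ for all $\theta,\eta$.*
2. *Some valid $r$ and $c>0$ satisfy $P_\theta(r_\eta\le t)\le t-ct(1-t)\|\eta-\theta\|^2$ for all $\theta,\eta$ and $t\in(0,1)$.*
3. *The model hides heterogeneity at no $\theta\in\Theta$.*

*Proof:* See Appendix A. □

The function built in that proof is heavily randomized. In limited dependent variable models, there is an explicit best choice.

**Theorem 3.2** *Let Assumptions L hold and $t\in(0,1)$.*

1. *The function $r^*$ is valid, and $P_\theta(r^*_\eta\le t)$ decreases strictly as $\eta$ moves away from $\theta$ in either direction.*
2. *Every valid $r$ satisfies $P_\theta(r_\eta\le t)\ge P_\theta(r^*_\eta\le t)$. For $\theta\ne\eta$, equality holds only if $P(r_\eta\le t\mid y)=w_t(y;\eta)$ almost surely.*

*If L1 holds and $y$ takes exactly two values, every valid $r_\theta$ is independent of $y$.*

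*Proof:* See Appendix A. □

By (4), the function $r^*$ therefore maximizes $S(\beta)-S(\beta^0)$ among valid functions, simultaneously for all designs, $\beta$, $\lambda$, and $\psi$. Under Assumption D, its population objective increases strictly along every ray from $\beta^0$, and so has no other local minimum.

Next, we establish consistency in a form that also covers contamination.

**Theorem 3.3** *Let Assumptions L and D hold, and S if the dispersion is unknown. For every $\delta>0$, there is $\varepsilon>0$ with the following property. Almost surely, for all large $n$ and after any replacement of at most $\varepsilon n$ observations, the BTE exists and lies within $\delta$ of the true value in $\beta$ and in $\sigma$. In particular, it is strongly consistent and has a positive asymptotic breakdown point.*

*Proof:* See Appendix B. □

For an explicit bound, call a value $y_0$ *extreme* if the law of $y$, restricted to one of $(-\infty,y_0)$ and $(y_0,\infty)$, is zero or a single atom. Let

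$$\pi=\sup_{\omega\ne0}P(x^\top\omega=0\ \text{ or }\ y\text{ is extreme}).$$

**Theorem 3.4** *Let Assumptions L and D hold with known dispersion and $\pi<\lambda$. Suppose that $\nu$ is absolutely continuous or carried by the integers, and that $g(\mathbb R)=\mathbb R$ or $y=y^*$. Let*

$$\varepsilon<\min\{1-\lambda,\ (\lambda-\pi)/(1-\pi)\}.$$

*Almost surely, for all large $n$, the BTE stays in a fixed bounded set whenever arbitrary observations are added that form at most a fraction $\varepsilon$ of the enlarged sample.*

*Proof:* See Appendix B. □

At $\lambda=1/(2-\pi)$ the bound is $(1-\pi)/(2-\pi)$, which equals $1/2$ if $\pi=0$.

Finally, let $\rho=\int_0^\lambda w_t\,d\psi(t)$, $q=\dot f/f$, and $q^{(\sigma)}=\partial_\sigma f/f$. Evaluating these at the true parameter, put

$$H=E(xx^\top\dot\rho\,q),\qquad J=E(x\dot\rho\,q^{(\sigma)}),\qquad D=-E(\rho\,q^{(\sigma)}).$$

**Theorem 3.5** *Under Assumptions L, D, S, and R, the matrix $H$ is positive definite, $D>0$, and*

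$$\sqrt n(\hat\beta_n-\beta^0)=\frac1{\sqrt n}\sum_{i=1}^nH^{-1}\{x_i\dot\rho_i+JD^{-1}(\rho_i-E\rho)\}+o_p(1),$$

$$\sqrt n(\hat\sigma_n-\sigma^0)=-\frac1{\sqrt n}\sum_{i=1}^nD^{-1}(\rho_i-E\rho)+o_p(1).$$

*The summands are bounded and centered, so the BTE is asymptotically normal. If the dispersion is known, S is not needed and the first expansion holds without the term in $J$.*

*Proof:* See Appendix B. □

The variance of a GTE generally involves a boundary term, the matrix $J_s(\lambda)$ of Čížek (2008), which is hard to estimate. Here $H$, $J$, and $D$ are covariances with the likelihood score, and no unknown density appears.

## 4 Examples

### 4.1 Models that cannot be trimmed

In binary choice, Theorem 3.2 shows that valid trimming is random subsampling. The symmetric trimming function of Čížek (2008) satisfies (2), but no informative function satisfies both (1) and (2).

More generally, suppose that $y$ takes $d+1$ values, as in multinomial choice with $d$ free indices. Then $\dot f_\theta$ spans all functions with zero integral, and (7) is solvable. The same holds for Gaussian regression in which both the mean $\theta$ and the variance $\sigma$ are indices, because $\frac12\partial_\theta^2f=\partial_\sigma f$. By Theorem 3.1, no valid function separates parameters quadratically in these models. This is why (6) selects the smallest dispersion that fits, instead of minimizing $S_n$ over $\sigma$.

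### 4.2 Censored, truncated, and count regression

Table 1 lists some models that satisfy L and R2.

**Table 1:** Models covered by the estimation theory.

| Model | Dispersion allowed to be unknown | Extreme atoms |
|---|---|---|
| Tobit | variance | $0$ |
| Gaussian, truncated at zero | variance | none |
| Gaussian, at least three known intervals | variance | two at each end |
| Gamma | inverse shape | none |
| Negative binomial | inverse shape | $0,1$ |
| Poisson | – | $0,1$ |
| Binomial, at least two trials | – | two at each end |

Let us verify S. Smoothness in $L^1$ holds for the two-parameter Gaussian, truncated Gaussian, and gamma exponential families. Censoring, grouping, and Poisson mixing are linear contractions of $L^1$, so they preserve this smoothness, the bound in S1, and S2.

*Gaussian latent variable.* With variance $\sigma$, take $\Pi=N(\theta,\sigma'-\sigma)$. The norm $\|\partial_\sigma f\|_1$ does not depend on $\theta$.

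*Truncation.* Reweight this $\Pi$ by the probability of not being truncated. The bound in S1 holds because $\operatorname{var}(Z^2\mid Z>a)$ is bounded in $a$ for standard normal $Z$. Indeed, $E(Z^4\mid Z>a)\le6$ for $a\le0$, and for $a>0$ the conditional law of $Z^2-a^2$ is stochastically smaller than $\chi_2^2$.

*Gamma and negative binomial.* For the gamma law with mean $e^\theta$ and shapes $k=1/\sigma>k'=1/\sigma'$, take $\eta=\theta+\ln(kB/k')$ with $B\sim\mathrm{Beta}(k',k-k')$. On compact subsets of $(0,1)$, the density of $B$ has exact order $k-k'$, which gives S2. The norm $\|\partial_\sigma f\|_1$ again does not depend on $\theta$. The negative binomial law is the corresponding Poisson mixture.

In the Tobit model $y=\max(y^*,0)$, balanced trimming has a closed form. Put $k=\theta/\sqrt\sigma$. Let $e=(y-\theta)/\sqrt\sigma$ if $y>0$, and $e=(k^2-2\ln u)^{1/2}$ if $y=0$. With $\Phi$ and $\varphi$ the standard normal distribution and density, equating the score in the two tails gives

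$$r^*=\begin{cases}2\Phi(|e|)-1,&0<y<2\theta,\\ \Phi(e)-\Phi(-k)\varphi(e)/\varphi(k),&\text{otherwise.}\end{cases}\tag{8}$$

**Proposition 4.1** *Consider the Tobit model with unknown variance and $\lambda=1/2$. Let D hold with $P(x^\top\omega=0)=0$ for all $\omega\ne0$, and let $\pi=P(y=0)<1/2$. Then the conclusion of Theorem 3.4 holds for $(\hat\beta_n,\hat\sigma_n)$ whenever $\varepsilon<(1-2\pi)/(2-2\pi)$.*

*Proof:* See Appendix B. □

### 4.3 Multivariate responses

Balancing also works in several dimensions, for instance for a truncated system of Gaussian regressions with known covariance. Write $y=\mu+R\omega$, where $\mu=E_\theta y$, $R\ge0$, and $\|\omega\|=1$. Put

$$c_\theta(y)=\int_0^Rs^df_\theta(\mu+s\omega)\,ds\Big/\int_0^\infty s^df_\theta(\mu+s\omega)\,ds.$$

**Proposition 4.2** *In a regular natural exponential family on $\mathbb R^d$ with Lebesgue densities, let $r_\theta$ be the probability integral transform of $c_\theta$ under $P_\theta$. Then $r$ is nonrandomized and valid, and the inequality in (3) is strict for $\eta\ne\theta$.*

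*Proof:* See Appendix A. □

## 5 Conclusion

A trimming function that is stochastically smallest at the truth and keeps the likelihood equations unbiased must be a family of unbiased tests. This explains the difficulty of binary choice, and it gives an analogue of LTS for censored, truncated, and count regression.

The negative results concern valid functions that depend on $x$ through the index. They do not exclude other robust methods. The estimation theory is limited to independent data, a scalar linear index, and known thresholds. We do not claim that the breakdown bounds are sharp.

## Appendix

Positive constants $c$ and $C$ may change from line to line. Under L, let $z$ be the variable $v$ computed at a fixed reference parameter. The laws are equivalent, so every $v$ is the image of $z$ under an increasing homeomorphism of $[0,1]$. We also write $f$ for the density of $z$. The event $\{r^*\le t\}$ is then $\{a_t\le z\le b_t\}$, where

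$$\int_{a_t}^{b_t}f\,dz=t,\qquad\int_{a_t}^{b_t}\dot f\,dz=0.\tag{9}$$

By concavity of $K$, these equations determine the interval unless it lies in an atom with zero score. They determine $w_t$ in all cases.

An *interval rule* is a function $w(y)=P(a\le z\le b\mid y)$. The interval rules form a compact subset of $L^1(P_\theta)$. Each takes a value in $(0,1)$ at no more than two values of $y$. By L2, none is almost surely equal to a constant $t\in(0,1)$.

## A Lemmas on trimming functions

*Proof of Lemma 2.1:* Fix $t$ and let $V(\theta)=P_\theta(r_\theta\le t)$. By (1), (2), and Taylor's theorem in $L^1$,

$$V(\eta)\ge P_\eta(r_\theta\le t)\ge V(\theta)-C\|\eta-\theta\|^2$$

on any segment in $\Theta$. Exchanging $\theta$ and $\eta$ shows that $V$ has zero derivative along the segment, so it is constant. Applying the common continuous distribution function to $r$ gives (3).

Conversely, (3) implies (1), and (2) is the first-order condition for the maximum in (3) at $\eta=\theta$. □

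*Proof of Theorem 3.1:* Statement 2 implies 1 by integration over $t$.

Assume 1, fix $\theta$, and let $\bar r(y)=E(r_\theta\mid y)$ and $M(\eta)=\int\bar rf_\eta$. Then $M(\eta)-M(\theta)\ge c\|\eta-\theta\|^2$ on $\Theta$, and $\dot M(\theta)=0$ by (2). Hence $\omega^\top\ddot M(\theta)\omega\ge2c\|\omega\|^2$ on an open half-space, and therefore for all $\omega$. Integrating (7) against $\bar r$ would give a positive left side and a zero right side. This proves 3.

Assume 3. On the compact set of $(\theta,h,\omega)$ with $h\ge0$, $\|\omega\|=1$, and $\theta,\theta+h\omega\in\Theta$, define the continuous $L^1$-valued map

$$T_\theta(h,\omega)=\int_0^1(1-s)\,\omega^\top\ddot f_{\theta+sh\omega}\,\omega\,ds.$$

It satisfies $f_{\theta+h\omega}=f_\theta+h\omega^\top\dot f_\theta+h^2T_\theta(h,\omega)$.

For fixed $\theta$, the averages of $T_\theta$ over probability measures form a compact convex subset of $L^1$. Each average is a left side of (7): the part $h=0$ gives $A$, and the rest gives $\Pi$. By 3, this set misses the span of $\dot f_\theta$. The Hahn–Banach theorem yields a bounded $\kappa$ with $\int\kappa\dot f_\theta=0$ and $\int\kappa T_\theta(h,\omega)\ge2$ for all $(h,\omega)$.

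By linear independence, there is a bounded vector function $e$ with $\int e\dot f_\theta^\top=I$. For $\theta'$ near $\theta$, subtract from $\kappa$ a linear combination of the components of $e$ and a constant, so that the result $\kappa_{\theta'}$ satisfies

$$\int\kappa_{\theta'}f_{\theta'}=0,\qquad\int\kappa_{\theta'}\dot f_{\theta'}=0.$$

The coefficients of $e$ are continuous in $\theta'$ and vanish at $\theta$. Since $\int T_{\theta'}=0$, compactness gives $\int\kappa_{\theta'}T_{\theta'}\ge1$ for $\theta'$ near $\theta$.

A finite partition of unity now produces uniformly bounded, jointly measurable functions $\kappa_\theta$ with these three properties on all of $\Theta$. After rescaling, $|\kappa_\theta|\le1$ and $E_\eta\kappa_\theta\ge c\|\eta-\theta\|^2$. Let $r_\theta\in[0,1]$ solve $r-r(1-r)\kappa_\theta(y)=u$. The left side increases strictly in $r$, so

$$P(r_\theta\le t\mid y)=t-t(1-t)\kappa_\theta(y).$$

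This function is valid and satisfies 2. □

**Lemma A.1** *Let L hold, and let $\chi$ be strictly convex with $E_\theta|\chi(y^*)|<\infty$. Among functions $0\le w(y)\le1$ with $E_\theta w=t$ and $E_\theta wq_\theta=0$, the function $w_t(\cdot;\theta)$ is the almost surely unique minimizer of $E_\theta\{w\chi(y^*)\}$. In particular, $E_\eta w_t(\cdot;\theta)<t$ for $\eta\ne\theta$, and $\int w_t\ddot f_\theta<0$.*

*Proof:* Let $\bar\chi(y)=E_\theta\{\chi(y^*)\mid y\}$. For $y_1<y_2<y_3$, draw independent $Y_j$ from the laws of $y^*$ given $y=y_j$. Then $Y_1<Y_2<Y_3$, so the determinant with rows $(1,Y_j,\chi(Y_j))$ is positive. Taking expectations row by row shows that the points $(q_\theta(y),\bar\chi(y))$ lie on a convex graph, with no three of them collinear.

Let $\ell$ be the chord of this graph between the values of $\bar q$ at the ends of $I_t$. If these values coincide, both are zero, and we take a supporting line at zero. The function $N=\bar\chi-\ell(q_\theta)$ is nonpositive when $v\in I_t$ and nonnegative otherwise. It vanishes at no more than two values of $y$. For any feasible $w$,

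$$E_\theta\{(w-w_t)\chi(y^*)\}=E_\theta[\{w-I(v\in I_t)\}N]\ge0.$$

Equality forces $w=w_t$ outside those two values, and the two constraints then force it there as well.

The constant $t$ is feasible and differs from $w_t$. The last two claims follow because $f_\eta/f_\theta$ and $\ddot f_\theta/f_\theta$ are conditional expectations of an exponential and of a strictly convex quadratic function of $y^*$. □

**Lemma A.2** *Under L, the endpoints $a_t$ and $b_t$ increase in $\theta$, and $E_{\theta_0}w_t(\cdot;\theta)$ decreases strictly as $\theta$ moves away from $\theta_0$. The rule $w_t$ is $L^1$-continuous in $(t,\theta)$, and jointly in $\sigma$ under S1. The endpoints are continuous wherever no atom has zero score.*

*Proof:* For $\theta<\eta$, let $\Lambda(z)$ be the indicator of the interval for $\theta$ minus that of the interval for $\eta$. Lemma A.1 gives $E_\theta\Lambda>0>E_\eta\Lambda$. Thus neither interval contains the other, and $\Lambda$ changes sign once, at some $z_0$.

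The ratio $L=f_\eta/f_\theta$ is nondecreasing. A change from negative to positive would give $E_\eta\Lambda\ge L(z_0)E_\theta\Lambda>0$. The change is therefore from positive to negative, so both endpoints increase.

For $\theta_0\le\theta$, the ratio $f_{\theta_0}/f_\theta$ is nonincreasing, and the same inequality gives $E_{\theta_0}\Lambda>0$. The other side of $\theta_0$ is symmetric.

Finally, along a convergent sequence of parameters, every limit point of the endpoints solves (9) at the limit. This proves both continuity claims. □

*Proof of Theorem 3.2:* Part 1 follows from (9) and Lemmas A.1 and A.2. For part 2, Lemma 2.1 and (2) show that $P(r_\eta\le t\mid y)$ is feasible in Lemma A.1 at $\eta$. Apply that lemma to the latent likelihood ratio of $\theta$ to $\eta$.

If $y$ takes two values, (2) says that $P(r_\theta\le t\mid y)$ is the same at both. □

*Proof of Proposition 4.2:* Under the law proportional to $R\,dP_\theta$, the variable $c_\theta$ is uniform given $\omega$. For $A=\{c_\theta\le k\}$ with $0<k<1$, it follows that

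$$E_\theta\{(y-\mu)I_A\}=kE_\theta(y-\mu)=0.$$

Moreover, $t=P_\theta(A)>k$, because $1/R$ decreases strictly along rays. The map $k\mapsto t$ is a continuous increasing bijection of $(0,1)$.

For $\eta\ne\theta$, the ratio $L=f_\eta/f_\theta$ is the exponential of an affine function, and $L(\mu)<1$ by Jensen's inequality. Let $N$ be $L$ minus its tangent plane at $\mu$. Since $N/R$ is nondecreasing along rays, $E_\theta(NI_A)\le kE_\theta N$. Hence

$$P_\eta(A)\le tL(\mu)+k\{1-L(\mu)\}<t.\qquad\square$$

**Lemma A.3** *Under S, for all $\theta$, $t\in(0,1)$, and $\sigma_1<\sigma^0$,*

$$D_t(\theta):=-\int w_t(\cdot;\theta,\sigma^0)\,\partial_\sigma f_{\theta,\sigma^0}>0,\qquad\sup_{\eta\in\mathbb R,\ \sigma\le\sigma_1}E_{\theta,\sigma^0}w_t(\cdot;\eta,\sigma)<t.$$

*Proof:* By Lemma A.1, the difference $t-E_{\eta,\sigma^0}w_t(\cdot;\theta,\sigma^0)$ is nonnegative, and it is at least $c(\eta-\theta)^2$ for $|\eta-\theta|\le1$. Integrate it against $\Pi_{\theta,\sigma^0,\sigma'}$, divide by $\sigma'-\sigma^0$, and let $\sigma'\downarrow\sigma^0$. This proves the first claim.

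Let $\mathcal W$ be the compact set of interval rules with $E_{\eta,\sigma_1}w\le t$ for all $\eta$. By (3) and S2, it contains every rule in the supremum. Also by S2, the maximum of $E_{\theta,\sigma^0}w$ over $\mathcal W$ is at most $t$.

If the maximum were $t$, a maximizer would satisfy $E_{\eta,\sigma_1}w=t$ for uncountably many $\eta$. Analyticity and the uniqueness of Laplace transforms would give $w=t$ almost surely. This is impossible for an interval rule. □

**Lemma A.4** *Under the assumptions of Theorem 3.4, if $y_0$ is not extreme and $t<1$, then $w_t(y_0;\theta)=0$ for all large $|\theta|$.*

*Proof:* By symmetry, let $\theta\to-\infty$. Choose $y_1<y_0$ such that $\{\tau<y_1\}$ and $M=\{y_1\le\tau<y_0\}$ have positive $\nu$-measure. Put $U=\{\tau\ge y_0\}$, and let $s_1$ and $s_0$ be the essential infima of $M$ and $U$.

The mean $\mu=E_\theta y^*$ decreases to the infimum of the support of $\nu$, which is below $s_1$. Once $\mu<s_1$, inequality (5) gives at $y=y_0$

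$$1-r^*_\theta\le\frac{E_\theta\{(y^*-\mu)I_U\}}{(s_1-\mu)P_\theta(y^*\in M)}=\frac{\int_U\{1+\frac{s-s_1}{s_1-\mu}\}e^{g(\theta)(s-s_0)}\nu(ds)}{\int_Me^{g(\theta)(s-s_0)}\nu(ds)}.$$

If $g(\theta)\to-\infty$, the numerator is bounded. The denominator diverges because $s<s_0$ almost everywhere on $M$.

If $g(\theta)\to g_->-\infty$, then $y=y^*$, $\int e^{g_-s}\nu(ds)=\infty$, and $\mu\to-\infty$. The ratio tends to $\int_Ue^{g_-s}d\nu/\int_Me^{g_-s}d\nu$, which tends to zero as $y_1\to-\infty$. □

**Lemma A.5** *Let L and R2 hold, and S1 if $\sigma$ is present. Let $t_1<1$, and let $\vartheta=(\theta,\sigma)$ range over a compact rectangle.*

1. *Uniformly over atoms $y$, the function $w_t(y;\vartheta)$ is Lipschitz in $(t,\vartheta)$ for $t\le t_1$.*
2. *Uniformly over $y$ in the continuous part, $\min(r^*,t_1)$ is Lipschitz in $\vartheta$.*
3. *If no atom has zero score at $\vartheta$, then $\rho(y;\cdot)$ is differentiable at $\vartheta$ for almost every $y$.*

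*Proof:* Fix $t_2\in(t_1,1)$. The functions $\dot f_\vartheta$ form a compact subset of $L^1$ that does not contain zero. By (5), all intervals with $t\le t_2$ lie in a fixed compact interval $Z\subset(0,1)$.

By R2, $Z$ consists of finitely many pieces: atoms and at most one continuous piece. On each piece, $f$ is bounded away from zero and has bounded continuous $\vartheta$-derivatives up to order two. The scores at two points of $Z$ that are not in the same atom differ by at least $c$ times their distance.

1. Let $\Delta=\|\vartheta'-\vartheta\|$ be small. On the $v$-scale of $\vartheta$, the interval belonging to $(t',\vartheta')$ is $[a',a'+s]$, where $|s-t'|\le C\Delta$. The integral of $\bar q$ over it is at most $Cs\Delta$ in absolute value. Writing $I_s=[a,a+s]$ for the balanced interval at $\vartheta$, we have

   $$\int_{a'}^{a'+s}\bar q(v)\,dv=\int_a^{a'}\{\bar q(v+s)-\bar q(v)\}\,dv.$$

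   The last integrand is nonnegative, and it is at least $cs$ unless $v$ and $v+s$ lie in the same atom. The points $v$ between $a$ and $a'$ for which they do not thus have measure at most $C\Delta$. Sliding the interval from $a'$ to $a$ changes its rule in $L^1(P_\vartheta)$ by at most twice this measure. Changing the length from $s$ to $t$ adds $|s-t|$. The atoms that meet $Z$ have probabilities bounded away from zero, so the claim follows.

2. Here the only possible atoms are the censored ends, whose scores are bounded away from zero. The endpoints are therefore continuous in $\vartheta$ and strictly monotone in $t$. Hence $r^*$ is continuous in $\vartheta$.

   Suppose $0<r^*<t_1$, and let $z'$ be the other end of the balanced interval that ends at $z$. Near $z'$, the absolute score is at least $c|z-z'|$. This is clear in a censored atom. Otherwise the whole interval lies in the continuous piece, where the score is linear in $y$ and the density is bounded above and below. Balance then makes both end scores comparable to $|z-z'|$.

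   A small parameter change of size $\Delta$ alters $\int_{z'}^z\dot f$ by at most $C|z-z'|\Delta$. So $z'$ and $r^*=|\int_{z'}^zf|$ move by at most $C\Delta$. This uniform local bound and continuity give the claim.

3. The endpoints are strictly monotone in $t$. For all but finitely many $t\le\lambda$, neither is at a junction of two pieces. The Jacobian determinant of (9) in $(a_t,b_t)$ then has absolute value $f(a_t)f(b_t)\{q(b_t)-q(a_t)\}>0$. The implicit function theorem, part 1, and dominated convergence give the claim at atoms.

   In the continuous part, $\rho=\psi(\lambda)-\psi\{\min(r^*,\lambda)\}$. The implicit function theorem applies to $z'$ unless $r^*=0$ or $z'$ is a junction. These cases and the case $r^*=\lambda$ have probability zero. □

## B Proofs of consistency, robustness, and asymptotic normality

**Lemma B.1** *Under the assumptions of Theorem 3.3, $\sup_{t,\beta,\sigma}|\hat G_{\beta,\sigma}(t)-G_{\beta,\sigma}(t)|\to0$ almost surely.*

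*Proof:* By Lemma A.2, each event $\{r^*\le t\}$ has the form $\{a(x^\top\beta)\le z\le b(x^\top\beta)\}$ with $a$ and $b$ nondecreasing. Round $a$ and $b$ inward and outward to multiples of $1/k$. Within each of the $k$ cells for $z$, the resulting sets are intersections of two half-spaces in $x$. They therefore belong to a VC class that depends only on $k$ and $p$.

The inner and outer sets differ in probability by at most

$$2E\max_jP\{(j-1)/k\le z\le j/k\mid x\},$$

which tends to zero as $k\to\infty$. Apply the Glivenko–Cantelli theorem for each $k$, and integrate out the $u_i$ by bounded convergence. □

*Proof of Theorem 3.3:* For a nondecreasing $G$, write $\mathcal S_e(G)=\int_0^1(\lambda+e-G)_+\,d\psi$. By Lemma B.1, for large $n$ the contaminated objective lies between $\mathcal S_{-2\varepsilon}(G_{\beta,\sigma})$ and $\mathcal S_{2\varepsilon}(G_{\beta,\sigma})$, for all parameters. As $e\uparrow0$, we have $\mathcal S_e(G)\to\mathcal S_0(G)$ by monotone convergence. The same holds as $e\downarrow0$ if $G(1-)=1$.

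With known dispersion, Lemma A.2 and D give

$$\bar G(t):=\sup_{\|\beta-\beta^0\|\ge\delta}G_\beta(t)=\max_{\|\beta-\beta^0\|=\delta}G_\beta(t)<t.$$

So $\mathcal S_{-2\varepsilon}(\bar G)>\mathcal S_{2\varepsilon}(G_{\beta^0})$ for small $\varepsilon$, which proves the claim.

With unknown dispersion, we establish three strict inequalities.

First, let $\bar G_\zeta$ be the supremum of $G_{\beta,\sigma}$ over $\|\beta-\beta^0\|\ge\delta$ and $|\sigma-\sigma^0|\le\zeta$. By S1, replacing the true dispersion by $\sigma$ changes probabilities by at most $C\zeta$. Lemma A.2 at dispersion $\sigma$ thus reduces the supremum to the sphere $\|\beta-\beta^0\|=\delta$, with error at most $2C\zeta$. By continuity, $\bar G_\zeta\downarrow\bar G$ as $\zeta\downarrow0$. Fix $\zeta<\min(\delta,\sigma^0)$ with $\mathcal S_0(\bar G_\zeta)>S^0$.

Second, let $\tilde G$ be the supremum of $G_{\beta,\sigma}$ over all $\beta$ and $\sigma\le\sigma^0-\zeta$. Integrating the second bound of Lemma A.3 over $x$ gives $\tilde G(t)<t$. Hence $\mathcal S_0(\tilde G)>S^0$.

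Third, with $\theta=x^\top\beta^0$,

$$G_{\beta^0,\sigma}(t)-t=E\int w_t(\cdot;\theta,\sigma)(f_{\theta,\sigma^0}-f_{\theta,\sigma}).$$

Divided by $\sigma-\sigma^0$, this is uniformly bounded and tends to $ED_t(\theta)$. By dominated convergence, $S(\beta^0,\sigma)$ has derivative $-\int_0^\lambda ED_t\,d\psi=-D<0$ at $\sigma^0$. So $S(\beta^0,\sigma_2)<S^0$ for some $\sigma_2\in(\sigma^0,\sigma^0+\zeta)$.

All three inequalities persist for small $\varepsilon$. By the third, (6) is feasible and $\hat\sigma_n\le\sigma_2+n^{-2}$. By the second, $\hat\sigma_n>\sigma^0-\zeta$. By the first, $\|\hat\beta_n-\beta^0\|<\delta$. □

*Proof of Theorem 3.4:* Suppose $\|\beta_k\|\to\infty$ and $\beta_k/\|\beta_k\|\to\omega$. Then $|x^\top\beta_k|\to\infty$ whenever $x^\top\omega\ne0$. Lemma A.4 and Fatou's lemma give $\limsup_{\|\beta\|\to\infty}G_\beta(t)\le\pi$ for every $t<1$.

Since $\varepsilon+(1-\varepsilon)\pi<\lambda$, Lemma B.1 yields a constant $c>0$ with the following property. For any $t_1<1$, the contaminated $\hat G_\beta(t_1)$ is eventually at most $\lambda-c$ outside some fixed ball. The objective there is at least $c\psi(t_1)$.

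At $\beta^0$, the contaminated distribution function is at least $(1-\varepsilon)t-o(1)$. Since $1-\varepsilon>\lambda$, the objective at $\beta^0$ stays bounded. Taking $t_1$ close to one completes the proof. □

*Proof of Proposition 4.1:* The condition on $\varepsilon$ says that $(1-\varepsilon)(1-\pi)>1/2$. Choose $t_0>0$ with $\psi(t_0)/2<S^0$. By (8), $r^*\to0$ as $\sigma\to\infty$ for every $y>0$. Hence $(1-\varepsilon)G_{\beta^0,\bar\sigma}(t_0)>1/2$ for some $\bar\sigma$. The pair $(\beta^0,\bar\sigma)$ is eventually feasible, so $\hat\sigma_n\le\bar\sigma+1$.

For $y>0$, formula (8) also gives $r^*\to1$ as $|\theta|\to\infty$, uniformly in $\sigma\le\bar\sigma+1$. For $\theta\to-\infty$, this uses $\varphi(e)/\varphi(k)=\exp\{-y(y-2\theta)/(2\sigma)\}$. Since $\varepsilon+(1-\varepsilon)\pi<1/2$, the previous proof shows that, for these $\sigma$, the objective exceeds $S^0$ outside a fixed ball. □

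*Proof of Theorem 3.5:* Write $\gamma=(\beta,\sigma)$ and $\Delta=\gamma-\gamma^0=(\delta,\varsigma)$. Let $P_n$ and $P$ be the empirical and true laws, and let $\rho_\gamma=\rho(y;x^\top\beta,\sigma)$. By Theorem 3.3, it suffices to work in shrinking neighborhoods of $\gamma^0$. The remainders below are uniform on such neighborhoods. Decompose

$$S_n(\gamma)-S^0=P\rho_{\gamma^0}-P_n\rho_\gamma+R_n(\gamma),$$

$$R_n(\gamma)=\int_0^\lambda(\hat G_\gamma-\lambda)_+\,d\psi+\int_\lambda^1(\lambda-\hat G_\gamma)_+\,d\psi.$$

1. *The mean of $\rho_\gamma$.* By Lemma A.5 and R1, $\rho_\gamma$ is uniformly Lipschitz and almost surely differentiable at $\gamma^0$. By (9), $\int\rho f$ is constant and $\int\rho\dot f=0$ at every parameter. Differentiation gives

   $$\int\dot\rho f=0,\qquad\int\dot\rho\dot f=-\int\rho\ddot f,\qquad\int(\partial_\sigma\rho)\dot f=-\int\rho\,\partial_\sigma\dot f.$$

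   Thus $E(x\dot\rho)=0$. The matrix $H$ is positive definite by Lemma A.1 and Assumption D, and $D>0$ by Lemma A.3.

   Now expand both factors in $P\rho_\gamma-P\rho_{\gamma^0}=E\int\rho_\gamma(f_{\gamma^0}-f_\gamma)$. The identities above give, for some constant $k_1$,

   $$P\rho_\gamma-P\rho_{\gamma^0}=D\varsigma-\tfrac12\delta^\top H\delta-\varsigma J^\top\delta+k_1\varsigma^2+o(\|\Delta\|^2).$$

2. *The empirical part.* We have

   $$(P_n-P)(\rho_\gamma-\rho_{\gamma^0}-\Delta^\top\nabla\rho)=o_p(\|\Delta\|^2+n^{-1}).$$

   For $\|\Delta\|\le Mn^{-1/2}$, this is Lemma 19.31 of van der Vaart (1998), which applies to Lipschitz families that are almost surely differentiable at $\gamma^0$. For larger $\Delta$, his Corollary 19.35 bounds the expected supremum of the left side over $\|\Delta\|\le s$ by $Csn^{-1/2}$. Summing over dyadic shells, the left side exceeds $\epsilon\|\Delta\|^2$ in absolute value somewhere in $\|\Delta\|>Mn^{-1/2}$ with probability at most $C/(\epsilon M)$.

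3. *The term $R_n$.* Fix $t_1\in(\lambda,1)$. The functions $w_t(y;x^\top\beta,\sigma)$, $t\le t_1$, have polynomial bracketing numbers. At atoms, this follows from Lemma A.5(1). Elsewhere, Lemma A.5(2) supplies the brackets $I(r^*_\gamma\le t\pm C\epsilon)$. They differ with probability $O(\epsilon)$, because $r^*_\gamma$ is uniform under $\gamma$ and the likelihood ratios are bounded on $Z$. The class is therefore Donsker (van der Vaart, 1998, Theorem 19.5).

   Further, $G_\gamma(t)-t=E\int w_t(f_{\gamma^0}-f_\gamma)$, with $w_t$ evaluated at $\gamma$. This is $O(\|\Delta\|)$ uniformly in $t$. By (9) and Lemma A.2, it equals $\varsigma ED_\lambda+o(\|\Delta\|)$ as $t\to\lambda$. Hence only $|t-\lambda|=O_p(\|\Delta\|+n^{-1/2})$ contributes to $R_n$, and asymptotic equicontinuity gives

   $$R_n(\gamma)=\tfrac12\psi'(\lambda)\{\hat G_{\gamma^0}(\lambda)-\lambda+\varsigma ED_\lambda\}^2+o_p(\|\Delta\|^2+n^{-1}).$$

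   The leading term does not involve $\delta$.

4. *The estimator.* Let $Z_n=P_n(x\dot\rho)$. Steps 1–3 give

   $$S_n(\gamma)-S^0=A_n-D\varsigma+\tfrac12\delta^\top H\delta-\delta^\top(Z_n-J\varsigma)+B_n\varsigma+k_2\varsigma^2+o_p(\|\Delta\|^2+n^{-1}),\tag{10}$$

   where $A_n=-(P_n-P)\rho_{\gamma^0}+O_p(n^{-1})$, $B_n=O_p(n^{-1/2})$, and $k_2$ is a constant. With known dispersion, $\varsigma=0$, and minimizing (10) gives $\hat\delta=H^{-1}Z_n+o_p(n^{-1/2})$.

   With unknown dispersion, write $\varsigma=A_n/D+e$. The point $\delta=0$, $e=M/n$ is feasible with probability close to one for large $M$. So the positive part of $\hat e$ is $O_p(n^{-1})$. Feasibility of the estimate gives

   $$D\hat e\ge c\|\hat\delta\|^2-C\hat e^2-O_p(n^{-1}).$$

   Since $\hat e=o_p(1)$, it follows that $\hat e=O_p(n^{-1})$ and $\hat\delta=O_p(n^{-1/2})$. This proves the expansion of $\hat\sigma_n$.

   In this range, (10) equals

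   $$-De+\tfrac12(\delta-\delta_n)^\top H(\delta-\delta_n)+C_n+o_p(n^{-1}),\qquad\delta_n=H^{-1}(Z_n-JA_n/D),$$

   where $C_n=O_p(n^{-1})$ does not depend on $(\delta,e)$. For every $\epsilon>0$, the point $\delta=\delta_n$, $De=C_n+\epsilon/n$ is feasible with probability tending to one. Minimality of $\hat\sigma_n$ gives $D\hat e\le C_n+o_p(n^{-1})$. Feasibility then forces $\hat\delta=\delta_n+o_p(n^{-1/2})$. □
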